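# A SHORT PROOF OF THE GENERALIZATION BOUND FOR CVaR-BASED MINIMAX REGRET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** This note gives a short, self-contained proof of the generalization bound of Tao and Deng for minimax regret optimization (MRO) based on the conditional value at risk (CVaR), with the same constants. The estimation error of the weighted CVaR is dominated by an average of deviations of ordinary sample means, so one application of Jensen's inequality controls both of its tails. The argument needs no optimal threshold, no bias estimate and no concentration theorem for nonlinear statistics. It also closes a gap in the original proof.

**Keywords:** Minimax regret optimization (MRO); conditional value at risk (CVaR); distribution shift; Jensen's inequality

**2010 MR Subject Classification:** 68Q32; 60E15

## 1 Introduction

When the test distribution is only known to lie in a given family, it is natural to ask for a predictor whose regret is small under every member of the family. This is the aim of minimax regret optimization (MRO), introduced for this setting by Agarwal and Zhang [1]. Tao and Deng [2] replace the expected loss in MRO by the conditional value at risk (CVaR) [3]. Their main theorem bounds the excess worst-case regret of the empirical solution by a term of order $n^{-1/(2+\theta)}$, where $\theta$ is the entropy exponent of the hypothesis space.

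The difficulty is that the empirical CVaR is a minimum of sample means over a threshold, and the minimizing threshold depends on the data. Following Brown [4], Tao and Deng treat the two tails separately. For the upper tail, they determine the sign of the bias, verify bounded differences and apply McDiarmid's inequality. For the lower tail [2, Proposition 2], they apply Hoeffding's inequality at the empirical minimizing threshold. The summands are then no longer independent, so this step needs a further argument.

Several rigorous ways around this difficulty are known. Lee, Park and Shin [5] use Rademacher averages and the contraction principle. Mhammedi, Guedj and Williamson [6] use the dual representation of CVaR and an auxiliary estimator. Thomas and Learned-Miller [7] use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, whose sharp form [8] now has shorter proofs [9, 10]. The two works closest to this note are [11] and [12]. Prashanth and Bhat [11] bound the CVaR error by the $L^1$ distance between distribution functions, and then quote concentration theorems for the Wasserstein distance. Huang et al. [12] allow importance weights, and control CVaR by proving a weighted inequality of DKW type. Each of these routes rests on additional machinery.

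This note shows that the theorem of [2] needs none of that machinery. We keep the $L^1$ bound of [11] and read it as an average over levels. At each fixed level there is an ordinary sample mean, and its exponential moment bound passes to the average by Jensen's inequality. This use of Jensen's inequality is classical: Hoeffding [13, Section 5] applies it to averages of dependent variables, such as $U$-statistics. The covering argument and the comparison of regrets that finish the proof are standard, as in [1, 2]. Our contribution is to combine these ingredients into a complete proof that retains the original constants.

Section 2 recalls MRO and CVaR, and Section 3 defines the estimator. Section 4 contains the theorem and its whole proof. Section 5 gives the conclusion.

## 2 Preliminaries

### 2.1 Minimax Regret Optimization

Let $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal X\subset\mathbb R^d$ is compact and $\mathcal Y\subset\mathbb R$. Let $\mathcal F$ be a class of continuous functions on $\mathcal X$, equipped with the norm $\|\cdot\|_\infty$. The loss of $f\in\mathcal F$ at $z=(x,y)$ is $\ell(f,z)\in[0,M]$, and it is measurable in $z$. For a family $\mathcal P$ of distributions on $\mathcal Z$, MRO [1] minimizes over $f\in\mathcal F$ the worst-case regret

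$$\sup_{P\in\mathcal P}\Big\{\mathbb E_{z\sim P}\,\ell(f,z)-\inf_{h\in\mathcal F}\mathbb E_{z\sim P}\,\ell(h,z)\Big\}. \tag{2.1}$$

To compare objectives of this kind, we use the elementary fact that bounded real functions $\phi,\psi$ on a common set satisfy

$$|\inf\phi-\inf\psi|\le\sup|\phi-\psi|,\qquad |\sup\phi-\sup\psi|\le\sup|\phi-\psi|. \tag{2.2}$$

### 2.2 Conditional Value at Risk

Fix $\alpha\in(0,1]$ and write $(a)_+=\max\{a,0\}$. The CVaR of $f$ under $P$ is [3]

$$\mathcal C_P(f)=\inf_{\tau\in\mathbb R}\Big\{\tau+\frac1\alpha\mathbb E_{z\sim P}(\ell(f,z)-\tau)_+\Big\}. \tag{2.3}$$

The distribution of the loss may have atoms.

## 3 CVaR-based Minimax Regret Optimization

The scheme of [2] substitutes (2.3) for the expectations in (2.1). The sample $z_1,\dots,z_n$ is drawn independently from $P_0$, and the test distributions are described by a set $\mathcal W$ of densities $w=dP/dP_0$. Write

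$$P_0\varphi=\mathbb E_{z\sim P_0}\varphi(z),\qquad P_n\varphi=\frac1n\sum_{i=1}^n\varphi(z_i),\qquad \ell_f=\ell(f,\cdot).$$

The weighted CVaR and its empirical version are

$$\mathcal C^w(f)=\inf_{0\le\tau\le M}\Big\{\tau+\frac1\alpha P_0\big[w(\ell_f-\tau)_+\big]\Big\},\qquad
\hat{\mathcal C}^w(f)=\inf_{0\le\tau\le M}\Big\{\tau+\frac1\alpha P_n\big[w(\ell_f-\tau)_+\big]\Big\}. \tag{3.1}$$

The corresponding worst-case regrets are

$$R(f)=\sup_{w\in\mathcal W}\Big\{\mathcal C^w(f)-\inf_{h\in\mathcal F}\mathcal C^w(h)\Big\},\qquad
\hat R(f)=\sup_{w\in\mathcal W}\Big\{\hat{\mathcal C}^w(f)-\inf_{h\in\mathcal F}\hat{\mathcal C}^w(h)\Big\}. \tag{3.2}$$

The estimator $\hat f=\hat f_{\text{CVaR-MRO}}$ is any minimizer of $\hat R$ over $\mathcal F$. In [2], the value $\inf_h\mathcal C^w(h)$ is written $\mathcal C^w(f_w)$.

Restricting $\tau$ to $[0,M]$ in (3.1) loses no case of [2]. Each objective equals $\tau$ for $\tau\ge M$. For $\tau\le0$ it is affine with slope $1-m/\alpha$, where $m=P_0w=1$ or $m=P_nw$, respectively. If $m\ge\alpha$, the infima over $\mathbb R$ and over $[0,M]$ therefore agree. If $m<\alpha$, the infimum over $\mathbb R$ is $-\infty$ for every $f$, and the unrestricted empirical regret is undefined. Thus $\hat f$ is the estimator of [2] on every sample for which the latter is defined. The proof in [2] excludes the degenerate case by supposing that all weights are at least $\alpha$. With (3.1), that condition is not needed.

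## 4 Uniform Regret Bounds for CVaR-based MRO

We work under the assumptions of [2], leaving out the lower bound on the weights.

**Assumption 1** The loss takes values in $[0,M]$, and there is $L>0$ such that $|\ell(f,z)-\ell(g,z)|\le L|f(x)-g(x)|$ for all $f,g\in\mathcal F$ and $z=(x,y)\in\mathcal Z$.

**Assumption 2** The set $\mathcal W$ is finite, and $0\le w\le B_w\le B$ for every $w\in\mathcal W$.

**Assumption 3** There are $C_\theta,\theta>0$ such that $\ln\mathcal N(\mathcal F,\eta)\le C_\theta\eta^{-\theta}$ for all $\eta>0$. Here $\mathcal N(\mathcal F,\eta)$ is the least number of $\|\cdot\|_\infty$-balls of radius $\eta$, centered in $\mathcal F$, that cover $\mathcal F$.

We start from Hoeffding's lemma [13], whose textbook proof is included for completeness.

**Lemma 1** If $\varphi:\mathcal Z\to[0,U]$ is measurable, then $\mathbb E\,e^{\lambda(P_n-P_0)\varphi}\le e^{\lambda^2U^2/(8n)}$ for all $\lambda\in\mathbb R$.

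**Proof** The function $K(s)=\ln P_0\,e^{s(\varphi-P_0\varphi)}$ satisfies $K(0)=K'(0)=0$. Its second derivative is the variance of $\varphi$ under the probability measure proportional to $e^{s\varphi}dP_0$. This variance is at most $U^2/4$, because $|\varphi-U/2|\le U/2$. Hence $K(s)\le s^2U^2/8$. By independence, the expectation in the lemma equals $e^{nK(\lambda/n)}$. ∎

The next proposition is the main step. It handles both tails at once.

**Proposition 1** Under Assumptions 1 and 2, for fixed $f\in\mathcal F$, $w\in\mathcal W$ and $\epsilon>0$,

$$\operatorname{Prob}\Big\{|\hat{\mathcal C}^w(f)-\mathcal C^w(f)|\ge\epsilon\Big\}\le2\exp\Big\{-\frac{2n\alpha^2\epsilon^2}{M^2B_w^2}\Big\}.$$

**Proof** Let $D(t)=(P_n-P_0)\big[wI_{\{\ell_f>t\}}\big]$, where $I$ denotes an indicator. For $\tau\in[0,M]$ we have $(\ell_f-\tau)_+=\int_\tau^M I_{\{\ell_f>t\}}\,dt$. By Fubini's theorem, the two objectives in (3.1) differ by $\frac1\alpha\int_\tau^M D(t)\,dt$. Hence (2.2) gives

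$$Y:=\frac\alpha M\,|\hat{\mathcal C}^w(f)-\mathcal C^w(f)|\le\frac1M\int_0^M|D(t)|\,dt. \tag{4.1}$$

For $\lambda>0$, apply Jensen's inequality, the bound $e^{|a|}\le e^a+e^{-a}$, and Lemma 1 at each fixed $t$:

$$\mathbb E\,e^{\lambda Y}\le\frac1M\int_0^M\mathbb E\,e^{\lambda|D(t)|}\,dt\le2e^{\lambda^2B_w^2/(8n)}. \tag{4.2}$$

Markov's inequality with $\lambda=4ns/B_w^2$ yields $\operatorname{Prob}\{Y\ge s\}\le2e^{-2ns^2/B_w^2}$ for $s>0$. Take $s=\alpha\epsilon/M$. ∎

We can now prove Theorem 1 of [2].

**Theorem 1** Under Assumptions 1–3, for any $\delta\in(0,1)$, with probability at least $1-\delta$,

$$R(\hat f_{\text{CVaR-MRO}})\le\inf_{f\in\mathcal F}R(f)+\frac{8B}{\alpha}\max\left\{M\sqrt{\frac{\ln(2|\mathcal W|/\delta)}{n}},\ \Big(\frac{C_\theta2^\theta L^\theta M^2}{n}\Big)^{\frac1{2+\theta}}\right\}.$$

**Proof** Denote the maximum by $r$, and put $\epsilon=Br/\alpha$. Let $\mathcal G\subset\mathcal F$ be the set of centers of a smallest cover of $\mathcal F$ with radius $r/(2L)$. The definition of $r$ and Assumption 3 give

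$$\ln\frac{2|\mathcal W|}{\delta}\le\frac{nr^2}{M^2},\qquad \ln|\mathcal G|\le C_\theta\Big(\frac{2L}{r}\Big)^\theta\le\frac{nr^2}{M^2}.$$

By Proposition 1 and a union bound, $|\hat{\mathcal C}^w(g)-\mathcal C^w(g)|\le\epsilon$ for all $g\in\mathcal G$ and $w\in\mathcal W$, except on an event of probability at most

$$2|\mathcal W|\,|\mathcal G|\,e^{-2nr^2/M^2}\le\delta.$$

Fix a sample outside this event. Replacing $f\in\mathcal F$ by a nearest $g\in\mathcal G$ changes the loss by at most $r/2$. It therefore changes each objective in (3.1), and hence each infimum, by at most $Br/(2\alpha)=\epsilon/2$. Consequently,

$$|\hat{\mathcal C}^w(f)-\mathcal C^w(f)|\le\frac\epsilon2+\epsilon+\frac\epsilon2=2\epsilon\qquad\text{for all }f\in\mathcal F,\ w\in\mathcal W.$$

Applying (2.2) to the infimum and then to the supremum in (3.2), we get $|\hat R-R|\le4\epsilon$ on $\mathcal F$. Thus every $f\in\mathcal F$ satisfies

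$$R(\hat f)\le\hat R(\hat f)+4\epsilon\le\hat R(f)+4\epsilon\le R(f)+8\epsilon.$$

Since $f$ is arbitrary and $8\epsilon=8Br/\alpha$, the theorem follows. ∎

Proposition 1 is the two-sided estimate on which [2] relies, with the same prefactor and exponent. The two lines (4.1) and (4.2) replace Propositions 1 and 2 of that paper. They remove the existence of optimal thresholds, the bias comparison, the bounded-difference computation, McDiarmid's inequality and the separate lower-tail argument. The dependence problem described in Section 1 does not arise, because Lemma 1 is applied only at deterministic levels $t$. Checking the radius $r$ directly also removes the polynomial equation and the root estimate of Cucker and Smale [14] used in [2].

The routes through inequalities of DKW type [7, 12] control $\sup_t|D(t)|$, or its analogue for distribution functions, and so require a maximal inequality. By (4.1), it is enough to control the average of $|D(t)|$, and for an average the dependence between different levels plays no role.

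## 5 Conclusion

The generalization bound for CVaR-based MRO follows from Hoeffding's lemma, one application of Jensen's inequality and one union bound. The proof keeps the rate and all constants of [2], treats the two tails together, and requires no positive lower bound on the weights.

## References

[1] Agarwal A, Zhang T. Minimax regret optimization for robust machine learning under distribution shift[A]. Proceedings of the 35th Conference on Learning Theory[C]. PMLR, 2022. arXiv:2202.05436.

[2] Tao Y F, Deng H. Generalization analysis for CVaR-based minimax regret optimization[J]. Journal of Mathematics (Wuhan), 2025, 45(2): 111–121.

[3] Rockafellar R T, Uryasev S. Optimization of conditional value-at-risk[J]. Journal of Risk, 2000, 2(3): 21–42.

[4] Brown D B. Large deviations bounds for estimating conditional value-at-risk[J]. Operations Research Letters, 2007, 35(6): 722–730.

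[5] Lee J, Park S, Shin J. Learning bounds for risk-sensitive learning[A]. Advances in Neural Information Processing Systems 33[C]. 2020. arXiv:2006.08138.

[6] Mhammedi Z, Guedj B, Williamson R C. PAC-Bayesian bound for the conditional value at risk[A]. Advances in Neural Information Processing Systems 33[C]. 2020. arXiv:2006.14763.

[7] Thomas P, Learned-Miller E. Concentration inequalities for conditional value at risk[A]. Proceedings of the 36th International Conference on Machine Learning[C]. PMLR, 2019: 6225–6233.

[8] Massart P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality[J]. The Annals of Probability, 1990, 18(3): 1269–1283.

[9] Reeve H W J. A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality[J]. arXiv preprint arXiv:2403.16651, 2024.

[10] Le Boudec J Y. An elementary proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality[J]. arXiv preprint arXiv:2607.04387, 2026.

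[11] Prashanth L A, Bhat S P. A Wasserstein distance approach for concentration of empirical risk estimates[J]. Journal of Machine Learning Research, 2022, 23. arXiv:1902.10709.

[12] Huang A, Leqi L, Lipton Z C, Azizzadenesheli K. Off-policy risk assessment in contextual bandits[A]. Advances in Neural Information Processing Systems 34[C]. 2021. arXiv:2104.08977.

[13] Hoeffding W. Probability inequalities for sums of bounded random variables[J]. Journal of the American Statistical Association, 1963, 58(301): 13–30.

[14] Cucker F, Smale S. Best choices for regularization parameters in learning theory: On the bias-variance problem[J]. Foundations of Computational Mathematics, 2002, 2(4): 413–428.
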